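# Continuity, Strict Monotonicity and Inertia Characterize Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental record linkage repairs a clustering after an update instead of recomputing it. Whether a repair is correct depends on how the batch method reacts to new evidence. This paper determines all methods that react in three natural ways. They are *continuous* in the similarities. They are *strictly monotone*: evidence for an optimal clustering keeps it optimal and breaks ties in its favor. They have *inertia*: an unambiguous insertion needs no repair. Among methods that are defined on all similarity graphs and ignore record identifiers, these properties hold exactly for correlation clustering on a rescaled similarity, where one end of the scale may act as a hard constraint. We assume no objective function and no form of additivity. It follows that every method with the three properties is NP-hard, and that none has the separability property proposed for exact local repair.

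## 1. INTRODUCTION

The last step of record linkage turns pairwise similarities into clusters, one for each real-world entity. Many objective functions have been proposed for this step, built from sums, averages, ratios and maxima. When the data change often, the choice also determines which updates can be handled without starting over.

Gruenheid, Dong and Srivastava [10] made this dependence explicit. They listed five properties of a batch method: connectivity, locality, monotonicity, exchangeability and separability. Their algorithm ITERATIVE reclusters the neighborhood of an update and stops once nothing changes, and its exactness is derived from all five. They showed that the DB-index has none of the properties, and stated that correlation clustering [2] has them all. The statement about separability does not hold.

EXAMPLE 1.1. *Charge $1-\mathrm{sim}$ for each pair inside a cluster and $\mathrm{sim}$ for each pair across clusters, as in [10]. Let records $r_1,r_2,r_3,r_4$ form a path with similarities $.9,\,1,\,.9$, and let all other similarities be $0$. Before $r_4$ arrives, the unique optimum is $\{r_1\},\{r_2,r_3\}$. On the neighborhood of $r_4$, the unique optimum is $\{r_2,r_3\},\{r_4\}$. So* ITERATIVE *sees no change and stops with penalty $1.8$. The clustering $\{r_1,r_2\},\{r_3,r_4\}$ has penalty $1.2$.* □

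This leaves two questions. First, which methods besides correlation clustering respond properly to updates? Second, can one of them be computed efficiently, or be repaired locally? Earlier uniqueness theorems for clustering concern agglomerative procedures such as single linkage [1, 6, 20]. Axiomatic studies of objective functions assume an additive form [15, 17] or check axioms on particular candidates [18].

We answer both questions for methods that are continuous, are strictly monotone, and have inertia. Strict monotonicity adds a tie-breaking clause to the monotonicity of [10]. Inertia says that the naive incremental step is correct when a new record matches all of one cluster and nothing else. We make three contributions.

- First, we prove that a method has these properties if and only if it is correlation clustering with each similarity $w$ replaced by a score $g(w)$. The score is unique up to a positive factor (Theorem 2.4). None of the properties involves arithmetic on similarities, yet together they force a numerical scale on which evidence is added.
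- Second, we prove that no such method is separable. A clustering can be the unique optimum on every proper union of its clusters and still share no cluster with the true optimum (Theorem 6.1). Thus no other objective with the three properties avoids the failure in Example 1.1.
- Third, we prove that every such method is NP-hard (Theorem 6.2), and that none of the three properties can be omitted from the characterization (Proposition 6.3).

Section 2 states the main theorem, and Sections 3–5 prove it. Section 6 draws the consequences, Section 7 reviews related work, and Section 8 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Problem definition

A *similarity graph* $G$ assigns a number in $[0,1]$ to each pair from a finite set of records. Every such assignment is allowed. A *clustering* is a partition of the records. It *links* the pairs inside its clusters and *separates* the others.

DEFINITION 2.1 (LINKAGE METHOD). *A linkage method $F$ assigns to every similarity graph $G$ a nonempty set $F(G)$ of clusterings, called optimal. Renaming the records of $G$ renames the members of $F(G)$ accordingly.* □

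The word "optimal" is only a name: $F$ need not come from an objective function.

DEFINITION 2.2 (THREE PROPERTIES).

**Continuity:** *For each clustering $P$, the set of similarity assignments for which $P$ is optimal is closed.*

**Strict monotonicity:** *Let $P\in F(G)$. Raise the similarity of one pair that $P$ links, or lower that of one pair that $P$ separates. Then $P$ remains optimal, and every optimal clustering now agrees with $P$ on that pair.*

**Inertia:** *There is a threshold $\theta\in(0,1)$ as follows. Let $P\in F(G)$, and let $C$ be a cluster of $P$ or the empty set. Insert a record $z$ whose similarity is above $\theta$ to every record of $C$ and below $\theta$ to all others. Then replacing $C$ by $C\cup\{z\}$ in $P$ gives an optimal clustering.* □

Minimizing any objective that is continuous in the similarities gives a continuous method.

### 2.2 Main theorem

DEFINITION 2.3 (SCORED CORRELATION CLUSTERING). *A score is a continuous nondecreasing function $g:[0,1]\to[-\infty,+\infty]$ that vanishes at some $\theta\in(0,1)$, is strictly increasing where it is finite, and does not take both infinite values. The method $F_g$ returns all clusterings $P$ that minimize the penalty*

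$$\sum_{e\text{ linked by }P}\max\{-g(\mathrm{sim}(e)),0\}\;+\sum_{e\text{ separated by }P}\max\{g(\mathrm{sim}(e)),0\}.\qquad\square$$

When the scores are finite, this is the same as maximizing the *gain*, the total score of the linked pairs. The objective of Example 1.1 corresponds to $g(w)=2w-1$. An infinite score is a must-link or cannot-link constraint.

THEOREM 2.4 (CHARACTERIZATION). *A linkage method is continuous, is strictly monotone and has inertia if and only if it equals $F_g$ for some score $g$. The score is unique up to a positive factor.* □

PROOF OF THE "IF" DIRECTION. The minimum penalty is finite, because either the single cluster or the all-singletons clustering has finite penalty. Penalties are continuous functions into $[0,\infty]$, which gives continuity.

Suppose an optimal $P$ links $e$, and raise $\mathrm{sim}(e)$ from $s$ to $t$. The clusterings that link $e$ keep their relative order. A clustering that separates $e$ either has infinite penalty afterwards or loses $g(t)-g(s)>0$ relative to $P$. Lowering is symmetric.

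Finally, an unambiguous record adds no penalty when placed as inertia prescribes, and it cannot lower the penalty of any clustering. □

The converse has three stages. Section 3 shows that added evidence only filters the set of optimal clusterings. Section 4 builds a gadget that makes $F$ compare two graphs, and deduces additivity for small graphs with similarities near $\theta$. Section 5 removes both restrictions.

### 2.3 Background

The proof uses one outside result.

THEOREM 2.5 (DEBREU [7]). *Let $\succeq$ be a total preorder on a product of $k\ge3$ real intervals that is closed as a relation and strictly increasing in each coordinate. Suppose that when two points agree on some coordinates, their comparison does not depend on the common values. Then there are continuous functions $g_1,\dots,g_k$ such that $t\succeq t'$ if and only if $\sum_i g_i(t_i)\ge\sum_i g_i(t'_i)$.* □

## 3. THE EFFECT OF EVIDENCE

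Through Section 5, $F$ is a method with the three properties. We map $[0,1]$ onto $[-1,1]$ by an increasing homeomorphism that sends $\theta$ to $0$, and call the resulting numbers *weights*.

A *verdict* on a pair is "link" or "separate". A nonzero weight carries the verdict given by its sign. A clustering *obeys* or *violates* each verdict, and a set of verdicts is *consistent* if some clustering obeys them all. Moving a weight *toward* $P$ means raising it if $P$ links the pair and lowering it otherwise. A record is *neutral* if all its weights are $0$. Unspecified weights are always $0$.

### 3.1 Neutral records

We use four facts.

**(F1)** $F(G')\subseteq F(G)$ for all $G'$ close enough to $G$. This follows from continuity, since there are finitely many clusterings.

**(F2)** If some weights move toward $P\in F(G)$, then $P$ stays optimal and every optimal clustering agrees with $P$ on all moved pairs. Indeed, any one of the moves can be made last.

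**(F3)** A new neutral record can be placed anywhere in an optimal clustering, and the result is optimal. This follows from inertia and continuity. So on a graph with zero weights every clustering is optimal. By (F2), a clustering that obeys all nonzero weights of a graph is optimal.

**(F4)** Let $P\in F(G)$. If every pair on which $P$ and $Q$ differ has a nonzero weight that $Q$ obeys, then $P=Q$. Otherwise, move all pairs on which they agree to $\pm1$, toward both, and halve one weight on which they differ. Then $Q$ is not optimal by (F2), but is optimal by (F3).

Given a clustering $Q$ and $\eta\in(0,1)$, let $G^\eta$ be obtained by moving each weight an $\eta$ fraction of the way to $\pm1$, toward $Q$. The pairs that do not move already have weight $\pm1$ obeyed by $Q$. So by (F4), a member of $F(G^\eta)$ that agrees with $Q$ on the moved pairs equals $Q$.

LEMMA 3.1 (NEUTRAL RECORDS). *If $z$ is neutral, a clustering is optimal for $G+z$ if and only if its restriction to $G$ is optimal.* □

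PROOF. One direction is (F3). For the other, let $Q$ be the restriction of a member of $F(G+z)$, form $G^\eta$ toward $Q$, and take $P\in F(G^\eta)$. By (F3), $P$ extends to a member of $F(G^\eta+z)$. By (F2), this extension agrees with $Q$ on the moved pairs. Hence $P=Q$. Letting $\eta\to0$ gives $Q\in F(G)$. □

### 3.2 Filtering and exchangeability

Weights are bounded, so strong evidence has to be supplied by additional records. Fix weights $\varepsilon^-<0<\varepsilon^+$, whose values we choose in Section 5.1.

DEFINITION 3.2 (WITNESSES). *A witness for linking $u,v$ is a hidden record with weight $\varepsilon^+$ to $u$ and to $v$. A witness for separating them has weight $\varepsilon^+$ to $u$ and $\varepsilon^-$ to $v$. A vote consists of two witnesses for the same verdict, one for each ordering of $u,v$.*

*An annotated graph is a graph together with finitely many witnesses. Its optimal clusterings are obtained by applying $F$ with the witnesses present and then discarding the witnesses.*

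*To support a verdict is to move the weight of its pair in the direction of the verdict, to add a witness for it, or to delete a witness for the opposite verdict.* □

Continuity, (F1) and Lemma 3.1 carry over to annotated graphs, where a neutral record must also have no witnesses attached.

LEMMA 3.3 (FILTERING). *Suppose some optimal clustering of an annotated graph $G$ obeys a set $\Gamma$ of verdicts. Let $G'$ arise by supporting each verdict of $\Gamma$ one or more times. Then*
$$F(G')=\{Q\in F(G): Q\text{ obeys }\Gamma\}.\qquad\square$$

PROOF. It suffices to treat one step that supports one verdict $\gamma$.

*Moving a weight.* We may treat all witnesses as visible. Say $\gamma$ links $e$, the other case being symmetric. Write $G_t$ for the graph in which $e$ has weight $t$, so that $G=G_s$ and $G'=G_t$ with $s<t$. Strict monotonicity gives everything except $F(G_t)\subseteq F(G_s)$.

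Let $Q\in F(G_t)$, and move toward $Q$. By (F2) and (F4), $F(G_t^\eta)=\{Q\}$. Fix $s'\in(s,t)$ and take $R\in F(G_{s'}^\eta)$. For small $\eta$, (F1) gives $R\in F(G_{s'})$, so $R$ links $e$. Therefore $R$ stays optimal when $e$ is raised to give $G_t^\eta$, and $R=Q$. Thus $Q\in F(G_{s'})$. Now let $s'\to s$.

*Adding a witness.* Insert it as a neutral record and then move its two weights. A clustering can be extended to obey both weights exactly when it obeys $\gamma$. Lemma 3.1 and the first case give the result.

*Deleting an opposing witness $z$.* Let $P\in F(G)$ obey $\gamma$. An optimal extension of $P$ to the witnesses must violate one of the two weights of $z$. Set that weight to $0$. By the first case, this keeps the extension optimal and creates no new optimal clustering.

Now $z$ has one nonzero weight, and any clustering of the other records can be extended to obey it. By Lemma 3.1 and the first case, the optimal clusterings restrict exactly to those of $G-z$. Hence $P\in F(G-z)\subseteq F(G)$. No member of $F(G-z)$ violates $\gamma$, since otherwise adding $z$ back would exclude $P$. □

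Write $G|_W$ for the annotated graph induced on a set $W$ of records.

LEMMA 3.4 (EXCHANGEABILITY). *Let $Q\in F(G)$, let $W$ be a union of clusters of $Q$, and let $Q'$ consist of the other clusters. For a clustering $P$ of $W$, we have $P\cup Q'\in F(G)$ if and only if $P\in F(G|_W)$.* □

PROOF. Let $G_0$ be $G|_W$ with the other records added as neutral records. Let $G_1$ arise from $G$ as follows: on each pair not inside $W$, set the weight to $\pm1$ according to $Q$, and keep only the witnesses whose verdict $Q$ obeys.

Both $G$ and $G_0$ turn into $G_1$ by supporting verdicts of $Q$ on such pairs. Both have an optimal clustering that obeys all these verdicts; for $G_0$ this is Lemma 3.1. By filtering, $P\cup Q'$ is optimal for $G$ if and only if it is optimal for $G_1$, and hence if and only if it is optimal for $G_0$. Apply Lemma 3.1. □

## 4. ADDITIVITY FROM A SWITCH

### 4.1 The switch

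A switch makes $F$ choose one of several subgraphs to cluster, and takes all other records out of play.

Let $Y$ be an annotated graph whose records are covered by sets $S_1,\dots,S_m$, called *options*. We require that no option contains another, and that any records that pairwise share an option all lie in a single option.

Add a *hub* $c$, and a *guard* $\hat v$ for each record $v$ of $Y$. A pair is *auxiliary* if it contains the hub or a guard. Verdicts on auxiliary pairs come in *grades* $j=1,2,3$. A verdict of grade $j$ is expressed by a weight $\pm\lambda_j$ in Corollary 4.6, and by $K_j$ votes in Section 5.

DEFINITION 4.1 (SWITCH). *The switch on $Y$ carries the following verdicts.*

- *Grade 3: separate $c$ from every $v$; separate $\hat u$ from $v$ whenever $u\ne v$; separate $\hat u$ from $\hat v$ whenever $u,v$ share no option.*
- *Grade 2: link $c$ with every $\hat v$.*
- *Grade 1: link every $v$ with $\hat v$.*

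*The grades are adequate for $Y$ if the following holds for every assignment of at most one graded verdict to each auxiliary pair, and every $j$. If the verdicts of grade at least $j$ are consistent, then all optimal clusterings obey them.* □

The *frame* $\Phi_i$ consists of the cluster $\{c\}\cup\{\hat v:v\in S_i\}$ and the clusters $\{v,\hat v\}$ for $v\notin S_i$.

LEMMA 4.2 (SELECTION). *With adequate grades, there is a nonempty set of selected options such that the optimal clusterings of the switch are exactly the $\Phi_i\cup P$ with $S_i$ selected and $P\in F(Y|_{S_i})$.* □

PROOF. Let $O$ be optimal. The verdicts of grade 3 are consistent, so $O$ obeys them. Hence $A=\{v: O\text{ links }c,\hat v\}$ lies in some option $S_i$.

Suppose $v\in S_i\setminus A$. Withdraw all grade-2 verdicts that $O$ violates, except the one on $c\hat v$. By filtering, $O$ stays optimal. The remaining verdicts of grade at least 2 are consistent, so $O$ links $c$ with $\hat v$, a contradiction. Thus $A=S_i$.

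Starting again from the switch, withdraw the verdicts on $c\hat v$ for $v\notin S_i$ and on $v\hat v$ for $v\in S_i$. All of them are violated by $O$, and the remaining verdicts are consistent. So $O$ links $v$ with $\hat v$ for each $v\notin S_i$. Together with grade 3, this shows that the sets in $\Phi_i$ are clusters of $O$. Exchangeability finishes the proof. □

### 4.2 Comparing graphs

Let $J=[a,b]$ with $a<0<b$, and let $N\ge3$. In this subsection graphs have no witnesses and have weights in $J$. We assume one choice of grades that is adequate for all such graphs with at most $3N$ records.

For graphs $G,G'$ with $N$ records each, form the switch on their disjoint union, with the two graphs as options. Write $G\succeq G'$ if $G$ is selected, and $G\sim G'$ if both are.

LEMMA 4.3 (COMPARISON). *The relation $\succeq$ is a closed total preorder in which isomorphic graphs are equivalent. For changes of weight within $J$, the following hold.*

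*(a) Lowering a pair that some optimal clustering separates gives an equivalent graph.*

*(b) Raising a pair that some optimal clustering links gives a strictly better graph.*

*(c) Let $e$ in $G$ and $e'$ in $G'$ have the same weight, and let each be linked by some optimal clustering. Raising both to the same new weight does not change how $G$ and $G'$ compare.* □

PROOF. Totality, closedness and the statement about isomorphic graphs follow from Lemma 4.2, continuity and invariance under renaming.

Consider a switch with three options of size $N$, one of which is disjoint from the other two. Suppose a given pair of options includes a selected one. In its frame, each record that lies only in the third option forms a cluster with its guard. Removing these clusters leaves the switch of the given pair. By exchangeability, that switch selects exactly those members of the pair that were selected among the three.

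It follows that the pairwise comparisons among the three options are transitive. Indeed, let $S_1\succeq S_2\succeq S_3$. If $S_3$ is selected among the three, so is $S_2$; and if $S_2$ is, so is $S_1$. Hence $S_1$ is selected, and $S_1\succeq S_3$. Taking three disjoint options shows that $\succeq$ is transitive.

For (a) and (b), take the switch on two copies of $G$. Both are selected. Change the pair in the first copy, and apply filtering. The frame of the second option separates this pair. So both options remain selected in (a), and only the first remains in (b).

For (c), glue $G$ and $G'$ by identifying the endpoints of $e$ with those of $e'$, and use the two graphs as overlapping options. This switch compares them exactly as $\succeq$ does. To see this, add a disjoint copy of $G$ as a third option. The copy ties with $G$, so by transitivity it compares with $G'$ as $G$ does.

In the glued switch, each selected option has an optimal clustering that links the shared pair. By filtering, raising this pair leaves the set of selected options unchanged. □

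The *profile* of $P\in F(G)$ is the multiset of nonzero weights on the pairs that $P$ links.

LEMMA 4.4 (PROFILES). *If $P\in F(G)$ and $P'\in F(G')$ have the same profile, then $G\sim G'$.* □

PROOF. By (a), we may assume that all separated pairs have weight $a$. Match the linked pairs of nonzero weight in the two graphs according to weight. Raise the matched pairs to $b$, obtaining $G_1,G_1'$. By (c), these compare as $G,G'$ do.

Let $G_0,G_0'$ instead have weight $0$ on the matched pairs. By (F3), $P$ and $P'$ are optimal there. So by (c), $G_0,G_0'$ also compare as $G_1,G_1'$ do. By (a), both $G_0$ and $G_0'$ are equivalent to the graph with zero weights. □

### 4.3 The additive representation

A *representation* on $(J,n)$ is a continuous, strictly increasing $g:J\to\mathbb R$ with $g(0)=0$ and the following property. On every graph with at most $n$ records and weights in $J$, the method $F$ returns exactly the clusterings of maximum gain.

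PROPOSITION 4.5 (ADDITIVITY). *Let $n\ge3$, $k=\binom n2$, and $J=[a,b]$ with $a<0<b$. Suppose some graph $H$, with $h$ records and weights in $J$, has an optimal clustering that links $k$ pairs of weight $a$. Put $N=n+h^2$. If one choice of grades is adequate for all graphs with at most $3N$ records and weights in $J$, then there is a representation on $(J,n)$.* □

PROOF. *The function $g$.* Let $j$ be the number of other pairs linked by the given clustering of $H$. For $t\in J^k$, define $H(t)$ by raising these $j$ pairs to $b$, raising the $k$ distinguished pairs to $t_1,\dots,t_k$, and padding to $N$ records with neutral singletons. The clustering stays optimal. Its profile consists of $j$ copies of $b$ and the nonzero entries of $t$.

Order $J^k$ by comparing the graphs $H(t)$. Lemma 4.3 gives the hypotheses of Theorem 2.5, so this order is represented by $\sum_i g_i(t_i)$. We may take $g_i(0)=0$. By Lemma 4.4, permuting $t$ gives an equivalent point. Applying this to points with one nonzero entry shows that all $g_i$ equal one function $g$. It is strictly increasing by Lemma 4.3(b).

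*Optimal clusterings have equal gain.* Let $G$ have at most $n$ records and weights in $J$. Pad it to $N$ records with neutral ones, and raise $j$ disjoint pairs of the new records to $b$. Call the result $\hat G$.

For $P\in F(G)$, let $t^P\in J^k$ list the weights that $P$ links, padded with zeros. Then $P$ extends to an optimal clustering of $\hat G$ with the same profile as our clustering of $H(t^P)$. So $H(t^P)\sim\hat G$ for every $P\in F(G)$, and all these $P$ have the same gain.

*That gain is the maximum.* Fix any clustering $R$. Let $G(\sigma)$, for $0\le\sigma\le1$, move linearly from $G$ to the graph with weight $b$ on the pairs linked by $R$ and weight $a$ elsewhere. Let $d_P(\sigma)$ be the gain of $P$ minus that of $R$ in $G(\sigma)$. Each $d_P$ is continuous and nonincreasing.

Put $d(\sigma)=d_P(\sigma)$ for any $P\in F(G(\sigma))$. This is well defined by the previous step. It is continuous, because it agrees with a continuous function on each of finitely many closed sets that cover $[0,1]$.

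Suppose $d(\sigma_0)<d(\sigma_1)$ with $\sigma_0<\sigma_1$. For each level between these values, take the last point of $[\sigma_0,\sigma_1]$ where $d$ has that level. These points increase with the level, and two of them share an optimal $P$. This contradicts the monotonicity of $d_P$. So $d$ is nonincreasing. Since $R\in F(G(1))$ by (F3), we get $d(0)\ge d(1)=0$.

*Every maximizer is optimal.* Let $R$ maximize the gain in $G$, and let $\sigma>0$. Any $P\ne R$ differs from $R$ either on a pair that has moved, or only on pairs of weight $a$ or $b$ that $R$ obeys. In both cases $d_P(\sigma)<0$. Hence $F(G(\sigma))=\{R\}$, and continuity gives $R\in F(G)$. □

COROLLARY 4.6 (SMALL WEIGHTS). *For every $n\ge3$ there is a representation on $(J,n)$ for some interval $J$ with $0$ in its interior.* □

PROOF. Put $h=3k$ and $N=n+h^2$, and consider graphs with at most $6N+1$ records. If the nonzero weights of a graph are consistent, all optimal clusterings obey them, by (F2) and (F3). By (F1), those weights are still obeyed when the zero weights are perturbed slightly.

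Set $\lambda_3=1$. For $j=3,2,1$ in turn, choose $0<\lambda_{j-1}\le\lambda_j$ so that every consistent pattern of weights from $\{\pm\lambda_j,\dots,\pm\lambda_3\}$ is obeyed whenever all other weights have magnitude at most $\lambda_{j-1}$. This is possible because there are finitely many patterns. The resulting grades are adequate for weights in $[-\lambda_0,\lambda_0]$.

Take $b=\lambda_0$, and let $H$ consist of $k$ disjoint triangles with weights $b,b,a$. For negative $a$ close enough to $0$, every optimal clustering links all pairs of weight $b$, and hence all pairs of weight $a$. Apply Proposition 4.5. □

## 5. FROM SMALL WEIGHTS TO ALL WEIGHTS

The interval in Corollary 4.6 may shrink as $n$ grows. To build switches for fixed weights and arbitrary $n$, we must show that enough votes outweigh a given graph, however large. This is not among our assumptions, so we now derive it.

### 5.1 One witness offsets another

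Take a representation $g_0$ from Corollary 4.6 with $n=8$. Scale it so that its range contains $[-100,100]$, and choose $\varepsilon^\pm$ with $g_0(\varepsilon^\pm)=\pm1$. The corollary used no witnesses, so this choice is not circular.

LEMMA 5.1 (OFFSET). *Let $G$ be any annotated graph whose optimal clusterings all obey $\Gamma$. They still all obey $\Gamma$ after we add one arbitrary witness together with one witness for each verdict of $\Gamma$.* □

PROOF. Fix $\gamma\in\Gamma$. Add the witnesses for the other verdicts, make all witnesses visible, and call the graph $X$. By filtering, all members of $F(X)$ obey $\gamma$. Let $z$ be the arbitrary witness and $z'$ the witness for $\gamma$. Call the at most four records to which they are attached *ports*. Let $\ell\in\{0,1,2\}$ count how many of $z,z'$ are witnesses for linking.

Form $X^*$ from $X+z+z'$ by adding records $y,y'$, whose weights have the following $g_0$-scores.

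| Pairs | Score |
|---|---|
| $yz$ and $y'z'$ | $10$ |
| $yy'$ | $19-\ell$ |
| $yz'$, $y'z$, and $y$ or $y'$ with any port | $-100$ |

*Reduction to eight records.* Let $P$ be the restriction to $X$ of an optimal clustering of $X^*$. Let $X_P$ be the graph on the ports and $z,z',y,y'$, with the pairs of ports reset to score $\pm100$ according to $P$. Clustering the ports as $P$ does and leaving the other four records alone has penalty at most $43$. So all optimal clusterings of $X_P$ obey every score $\pm100$.

Pad $X_P$ with the remaining records of $X$ as neutral records. Both this graph and $X^*$ have an optimal clustering that extends $P$. They become the same graph when all pairs of $X$ are moved to weight $\pm1$ according to $P$. By filtering and Lemma 3.1, an extension of $P$ is therefore optimal for $X^*$ exactly when its restriction is optimal for $X_P$.

*The eight-record graph.* Let $\kappa$ count how many of the two witnessed verdicts $P$ obeys. Ignore the gain from pairs of ports. There are three kinds of extension.

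- If $\{y,y'\}$ is a cluster, the best placement of $z,z'$ gains $\ell+\kappa$, for a total of $19+\kappa$.
- If $\{y,z\}$ and $\{y',z'\}$ are clusters, the total is $20$.
- Every other extension that obeys the scores $-100$ gains at most $12$.

If $P$ violates $\gamma$, then $\kappa\le1$ and the second kind is optimal. Exchangeability gives $P\in F(X)$, a contradiction. So all optimal clusterings of $X^*$ obey $\gamma$.

Then $\kappa\ge1$, and an extension of the first kind is optimal. By exchangeability, every optimal clustering of $X+z+z'$ extends to one of $X^*$, and so obeys $\gamma$. □

### 5.2 Enough votes prevail

We say that $r\ge1$ votes *overturn* a weight $t\ne0$ if the following holds. On two records with weight $t$ and $r$ votes for the opposite verdict, every optimal clustering violates the weight. Let $I$ consist of $0$ and all weights that can be overturned.

By filtering, $I$ is an interval. It contains $\varepsilon^\pm$, because $g_0$ shows that one vote overturns them. By (F1), it is relatively open in $[-1,1]$.

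Call a record *plain* if its weights to all visible records are $0$. A plain record may have witnesses attached.

PROPOSITION 5.2 (FORCING). *Let $G$ be an annotated graph with weights in $I$, and let $\Gamma$ be a consistent set of verdicts. Suppose that every pair carrying a witness or a verdict of $\Gamma$ contains a plain record. Then there is $K$ such that, once at least $K$ votes are added for each verdict of $\Gamma$, all optimal clusterings obey $\Gamma$.* □

PROOF. By filtering, it suffices to find $K$ for which exactly $K$ votes work. Consider the connected components formed by the pairs of nonzero weight. We use induction on the largest number $m$ of such pairs in one component.

We note first that the statement for a given $m$ provides adequate grades for any graph $Y$ that it covers. The hub and the guards are plain. So we can choose $K_1\le K_2\le K_3$ in turn, with $K_j$ votes forcing every consistent set of auxiliary verdicts in the presence of each of the finitely many assignments of lower grades.

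For $m=0$, start from the zero graph with one vote for each verdict of $\Gamma$. Its optimal clusterings obey $\Gamma$. Add the witnesses of $G$ one at a time, each with a further vote for every verdict of $\Gamma$. Lemma 5.1 and filtering preserve the conclusion.

Let $m\ge1$. Choose a set $E_0$ with one nonzero pair from each component that has one. Let $r$ votes overturn every weight in $E_0$, and put $M=1+2r|E_0|$.

Add $K$ votes for each verdict of $\Gamma$, and let $Q$ be optimal. Set to $0$ the weights in $E_0$ that $Q$ violates. Call the resulting graph $X$, and let $E$ be the rest of $E_0$. Then $Q\in F(X)$. We identify each pair of $E$ with the verdict of its weight.

For each $e=uv\in E$, add a plain *relay* $\rho_e$. Give $M$ votes for linking $u$ with $\rho_e$, and $M$ votes on the pair $\rho_ev$ for the same verdict as $e$. These two relay verdicts together imply $e$. Call the graph $X^+$, and let $X^-$ be $X^+$ with the weights of $E$ set to $0$. Placing each $\rho_e$ with its $u$ extends $Q$ to some $Q^+\in F(X^+)$.

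**Claim.** Every $R\in F(X^-)$ obeys $E$.

Given the claim, filtering yields $Q^+\in F(X^+)\subseteq F(X^-)$. Apart from the votes for $\Gamma$, the graph $X^-$ is one of finitely many graphs that do not depend on $K$. The induction hypothesis covers each of them. So $Q$ obeys $\Gamma$ when $K$ is large, as required.

To prove the claim, suppose the set $E'\subseteq E$ of pairs violated by $R$ is nonempty. Let $D$ consist of $r$ votes against each pair of $E'$. We derive two contradictory statements.

*Step 1: all optimal clusterings of $X^++D$ obey $E$.* With only one vote for each relay verdict and without $D$, all optimal clusterings obey the relay verdicts, by Lemma 3.1 and filtering. Now add the at most $M-1$ witnesses of $D$ one at a time, each with another vote for every relay verdict. Then bring the relay votes up to $M$. By Lemma 5.1 and filtering, the relay verdicts remain obeyed.

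*Step 2: $R$ is optimal for $X^++D$.* Let $V$ be the records of $X^-$, and let $U$ be the endpoints of $E'$. In $X^-$, no pair inside $U$ has nonzero weight, because distinct pairs of $E'$ come from distinct components. No such pair has a witness either, because no record of $U$ is a relay or is plain in $G$.

Take a disjoint copy of $X^-$, with corresponding sets $V'$ and $U'$. Let $Z$ be the switch on the two copies with options $V\cup U'$ and $V'\cup U$. The induction hypothesis provides adequate grades. Exchanging the copies exchanges the options, so both are selected. The records of $U'$ are neutral within the first option, and those of $U$ within the second. Lemmas 4.2 and 3.1 give two facts.

(i) Some $R^*\in F(Z)$ contains all clusters of $R$.

(ii) For every clustering of $U$, some member of $F(Z)$ contains all its clusters.

Let $Z_1$ be $Z$ with the weights of $E'$ restored and $D$ added, both inside $V$. Take $O\in F(Z_1)$. On each pair of $E'$, remove the evidence that $O$ violates, which is either the weight or the votes of $D$. Call the result $Z_2$. By filtering, $F(Z_2)\subseteq F(Z_1)$. Also, $Z_2$ arises from $Z$ by supporting the verdicts of $O$ on $E'$.

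The pairs of $E'$ are disjoint. So by (ii), some $O'\in F(Z)$ agrees with $O$ on $E'$ and has each pair of $E'$ as a union of clusters. By filtering, $O'\in F(Z_2)\subseteq F(Z_1)$. By exchangeability, the restriction of $O'$ to each such pair is optimal for its weight together with $r$ opposing votes. Hence $O'$, and therefore $O$, violates every pair of $E'$.

This means that $Z_2=Z+D$. Since $R^*$ obeys the votes of $D$, we have $R^*\in F(Z_2)\subseteq F(Z_1)$. By exchangeability, $R$ is optimal for $Z_1|_V$. Restoring the weights of $E\setminus E'$, which $R$ obeys, keeps $R$ optimal and gives $X^++D$.

Steps 1 and 2 contradict $E'\neq\emptyset$. □

### 5.3 Completing the characterization

Let $J=[a,b]\subseteq I$ contain $\varepsilon^\pm$, and let $r$ votes overturn both $a$ and $b$.

LEMMA 5.3 (ONE SCALE). *For every $n\ge3$ there is a representation on $(J,n)$. If $n\ge2r+2$, it is unique up to a positive factor.* □

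PROOF. *Existence.* We check the hypotheses of Proposition 4.5. For $H$, take $k$ disjoint pairs of weight $a$, and one plain record for each pair. By Proposition 5.2, enough votes link both endpoints of each pair with its plain record. Make the witnesses visible.

Grades are chosen as in the proof of Proposition 5.2, and we need them to be uniform over all weights in $J$. Fix the records, the lower-grade verdicts, and a consistent set $\Gamma$. The set of weight vectors for which $K$ votes force $\Gamma$ is open by (F1), and grows with $K$ by filtering. These sets cover a compact space, so one $K$ serves for all weights.

*Uniqueness.* Let $g,g'$ be representations with $g(\varepsilon^+)=g'(\varepsilon^+)=1$. On the triangle with weights $\varepsilon^+,\varepsilon^+,\varepsilon^-$, the function $g_0$ shows that the single cluster ties with linking just one positive pair. Hence $g(\varepsilon^-)=g'(\varepsilon^-)=-1$.

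Take records $u,v$ with weight $t\in J$, and $2r$ further records. Give the $i$th of these weight $\varepsilon^+$ to $u$ and weight $s_i\in[\varepsilon^-,\varepsilon^+]$ to $v$. The best gain with $u,v$ linked exceeds the best gain with them separated by $g(t)+\sum_i g(s_i)$. So this sum vanishes exactly when $g'(t)+\sum_i g'(s_i)$ does.

Using only $t,s_1,s_2$, we find that $\varphi=g'\circ g^{-1}$ satisfies
$$\varphi(p)+\varphi(q)+\varphi(-p-q)=0$$
whenever all arguments lie in $[-1,1]$. So $\varphi$ is odd and additive there. It is also continuous with $\varphi(1)=1$, so it is the identity on $[-1,1]$.

For general $t\in J$, the choice of $r$ gives $|g(t)|\le2r$. Taking all $g(s_i)=-g(t)/(2r)$ yields $g'(t)=g(t)$. □

PROOF OF THEOREM 2.4, "ONLY IF" DIRECTION. Normalize all representations by $g(\varepsilon^+)=1$. By Lemma 5.3, they agree as $J$ and $n$ grow. We obtain one continuous, strictly increasing $g:I\to\mathbb R$ such that $F$ returns exactly the gain maximizers on every graph with weights in $I$. If $I=[-1,1]$, this is the required score.

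Suppose $1\notin I$. Then $t^*=\sup I$ is not in $I$, and we claim that $g(t)\to+\infty$ as $t\uparrow t^*$. Otherwise, a fixed number of votes overturns every $t\in(0,t^*)$. By continuity, some optimal clustering then violates $t^*$. By filtering, one more vote overturns $t^*$, a contradiction. Likewise, if $-1\notin I$, then $g\to-\infty$ at $s^*=\inf I$.

These two cases cannot both occur. Suppose they do, and take the triangle with weight $t^*$ on $uv$ and $vw$, and weight $s^*$ on $uw$. It is the limit of triangles with scores $(2L,2L,-L)$ as $L\to\infty$, so the single cluster is optimal. Add a witness for linking $u,w$. By filtering, all optimal clusterings now link them.

The same triangle is also the limit of those with scores $(L,L,-2L)$. There, for large $L$, every optimal clustering separates $u,w$ despite the witness. This contradicts continuity.

So assume $1\notin I$ and $-1\in I$; the other case is symmetric. Put $g=+\infty$ on $[t^*,1]$. Given any $G$, let $G_t$ be obtained by replacing all weights that are at least $t^*$ with some $t<t^*$. When $t$ is close to $t^*$, the gain maximizers of $G_t$ link all these pairs, and they are exactly the members of $F_g(G)$. Raising the weights back does not change the optimal set, by filtering. Thus $F(G)=F_g(G)$.

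Finally, any score for $F$ vanishes at the threshold, as two-record graphs show. It is finite on $I$, since an infinite score is never violated. By Lemma 5.3 it is a multiple of $g$ on $I$, and monotonicity determines it elsewhere. □

## 6. CONSEQUENCES FOR INCREMENTAL LINKAGE

We return to similarities in $[0,1]$. Every $F_g$ is monotone, and is exchangeable by Lemma 3.4. Since $g(0)<0$, its optimal clusters are connected, and disconnected parts of a graph are optimized independently. So reclustering the whole connected component of an update, as the algorithm CONNECTED of [10] does, is exact. Reclustering smaller unions of clusters is not.

THEOREM 6.1 (NO LOCAL REPAIR). *Let $F$ have the three properties. For every $p\ge1$ there are a graph on $2p+2$ records and a clustering $L$ such that:*

*(a) on every proper union of its clusters, $L$ restricts to the unique optimal clustering;*

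*(b) the unique optimal clustering of the whole graph shares no cluster with $L$.*

*Moreover, $L$ arises from an optimal clustering by inserting one record as a singleton.* □

PROOF. Write $F=F_g$, and take $\delta>0$ with $3\delta<\min\{|g(0)|,g(1)\}$. On a path $v_0,\dots,v_{2p+1}$, give the $p+1$ *weak* edges $v_{2i}v_{2i+1}$ score $\delta$. Give the other $p$ *strong* edges score $\delta(1+\frac1{2p})$. All remaining similarities are $0$.

No optimal cluster contains a pair of similarity $0$, since removing one of its records would help. So on every induced subgraph, the optimal clusterings are the matchings of maximum score.

Let $L$ consist of the strong edges and the singletons $v_0$ and $v_{2p+1}$. A proper union of its clusters consists of subpaths, none of which contains both ends. On each subpath, the strong edges form a matching of maximum size, and hence the unique best one. This proves (a). In particular, $L$ was optimal before $v_{2p+1}$ was inserted.

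On the whole path, the weak edges gain $(p+1)\delta$, and every other matching gains at most $(p+\frac12)\delta$. This proves (b). □

Separability [10] concerns a partition into $G_1,G_2,G_3$ with no edges between $G_1$ and $G_3$. It says that if $G_1\cup G_2$ and $G_2\cup G_3$ each have an optimal clustering that respects the parts, then so does the whole graph. The case $p=1$, with parts $\{v_0\}$, $\{v_1,v_2\}$ and $\{v_3\}$, shows that no method with our three properties is separable. In particular, Theorem 3.3 and Corollary 3.16 of [10] fail as regards separability and ITERATIVE.

THEOREM 6.2 (HARDNESS). *For every method with the three properties, finding an optimal clustering is NP-hard. Unless $\mathrm P=\mathrm{NP}$, an optimal clustering also cannot be updated in polynomial time after an insertion.* □

PROOF. Partition into triangles is NP-complete on $K_4$-free graphs of maximum degree at most 6. The reduction in [9, Theorem 3.7] produces such graphs from instances of exact cover by 3-sets in which each element occurs at most three times, and these instances are NP-complete [9, problem SP2].

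Fix a rational $w$ with $0<6g(w)<|g(0)|$. Give the edges similarity $w$ and the non-edges similarity $0$. As before, optimal clusters are cliques, so they have at most three records. The gain on $n$ records is therefore at most $n\,g(w)$, with equality exactly for a partition into triangles.

For the second statement, insert the records one at a time. □

PROPOSITION 6.3 (INDEPENDENCE). *Theorem 2.4 fails if any one of the three properties is omitted. It also fails if strict monotonicity is weakened to the monotonicity of [10].* □

PROOF. *Strictness.* Take the connected components of the pairs above $\frac12$ together with any subset of the pairs at $\frac12$. This method is continuous and monotone, and has inertia. It links a path of two edges just above $\frac12$ whose ends have similarity $0$. No $F_g$ with threshold $\frac12$ does so for all such paths.

*Continuity.* For each clustering, list $|\mathrm{sim}-\frac12|$ over the pairs where it disagrees with the threshold $\frac12$, in decreasing order and padded with zeros. Minimize this list lexicographically. The method is strictly monotone and has inertia. It separates a pair of similarity $\frac12-2\delta$ however many records have similarity $\frac12+\delta$ to both ends and $\frac12$ to each other. For small $\delta$, no $F_g$ with threshold $\frac12$ does so.

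*Inertia.* Add $\frac14$ per cluster to the penalty of Example 1.1. This method is continuous and strictly monotone. It links two records of similarity $.4$, but does not put three records with all similarities $.4$ in one cluster. No $F_g$ behaves this way. □

## 7. RELATED WORK

**Axioms for clustering.** Monotonicity is a form of the consistency axiom of Kleinberg [11], who showed it to be incompatible with scale invariance and richness. Positive characterizations cover single linkage [6, 20] and the family of linkage-based algorithms [1]. Puzicha, Hofmann and Buhmann [15] start from additive objectives. Traag, Van Dooren and Nesterov [17] study a property close to exchangeability for Potts models. Van Laarhoven and Marchiori [18] propose continuity, locality and monotonicity for graph quality functions, and exhibit functions that satisfy them. To our knowledge, no earlier work derives correlation clustering from the way optimal clusterings respond to changes in a single similarity graph. The score $g$ plays the role of the log-likelihood weight of Fellegi and Sunter [8], but here it arises without a probabilistic model.

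**Social choice.** Strict monotonicity is the positive responsiveness of May [12], applied to pairs. The closest results in form are due to Nehring and Pivato [13, 14], who characterize additive majority rules and the median rule in judgment aggregation. Their supermajority efficiency axiom postulates that margins on different issues can be compared, and they impose axioms on combined problems or combined electorates. Characterizations of median partitions likewise combine profiles of partitions [3]. We assume neither comparability nor a way to combine inputs; the switch constructs the comparison inside one clustering instance. Roberts' theorem [16] is another case in which monotonicity forces a sum, but it starts from cardinal, unrestricted valuations. The passage from an independent order to a sum is Debreu's [7].

**Dynamic algorithms.** Approximate correlation clusterings can be maintained quickly under edge updates [5] and vertex updates [4]. Our negative results concern exact optima and do not limit these algorithms.

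## 8. CONCLUSION

Among methods defined on all similarity graphs and invariant under renaming, continuity, strict monotonicity and inertia leave only the choice of a score function. Every resulting method is NP-hard, and none is separable. A system that needs polynomial time, assuming $\mathrm P\ne\mathrm{NP}$, or that needs separability, must therefore give up one of these assumptions or accept approximate results. Two classifications remain open: that under non-strict monotonicity, which must include transitive closure, and that without inertia, which must include penalties that depend on cluster sizes.
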